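# Extrapolated Rayleigh–Ritz: A Sharp Spectral Threshold for Adjoint-Free Norm Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many evaluations $x\mapsto Ax$ are needed to certify $\|A\|^2<\theta$ when the adjoint is unavailable. Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $A^*A$. Assume that $\theta-\lambda_1$ is at least a fixed fraction of $\theta-\lambda_d$, and put
$$\kappa=\min_{s\in\mathbb R}\sum_{i=1}^d\Big(\frac{\lambda_i-s}{\theta-\lambda_i}\Big)^2 .$$
We give an explicit upper confidence bound that drops below $\theta$ after $(1+\varepsilon)\kappa$ evaluations, or after a dimension-free constant number of them if that is larger. Conversely, let $\kappa$ be large and let $A$ have at least as many rows as columns. Then no adaptive algorithm with sufficiently small error probability succeeds with $(1-\varepsilon)\kappa$ evaluations on all matrices whose spectrum is close to that of $A$. Nothing is assumed about the shape of the spectrum.

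**AMS Classification:** 65F35, 60B20, 68Q17, 68W20

**Keywords:** operator norm, adjoint-free method, Rayleigh–Ritz, query complexity, contiguity

## 1 Introduction

Step size rules in optimization and imaging require an upper bound on
$$\|A\|^2=\lambda_1(A^*A),\qquad A\in\mathbb R^{m\times d}.$$
Often only a routine for $x\mapsto Ax$ can be trusted. For this situation, Bresch, Lorenz, Schneppe and Winkler [6] introduced an iteration that maximizes $\|Ax\|$ over random planes and approaches the norm from below. Bresch and Melnyk [7] proved that it converges linearly under a spectral gap. Their rate deteriorates with $d$, and they ask whether another adjoint-free algorithm can avoid this. Their experiments also show an influence of the whole spectrum that their analysis leaves open.

For the leading singular vector the dimension cannot be avoided, for an elementary reason (Ex. 4.2). For the norm itself, we show that the cost is governed by one explicit function of the whole spectrum.

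The closest algorithmic result is due to Swartworth and Woodruff [18]. They estimate the eigenvalues of a symmetric matrix $M$ to within $\varepsilon\|M\|_F$ from $G^*MG$, where $G$ has $O(\varepsilon^{-2})$ Gaussian columns, and they show that this order is optimal in the worst case. For $M=A^*A$ their sketch needs no adjoint, and $O(\|M\|_F^2/(\theta-\lambda_1)^2)$ evaluations certify $\lambda_1<\theta$. Further worst-case lower bounds are known for linear sketches [12] and for transpose-free algorithms [8, 11]. These results do not determine the cost of a given spectrum.

Our threshold is the outlier transition of Baik, Ben Arous and Péché [3], in the form that free subordination gives for general spectra [4]. Recovering a separated outlier from an empirical Stieltjes transform goes back to [13, 2], and a related extrapolation from submatrices is used in [1]. An estimator of this kind is not enough here, since we need a bound that is valid for every matrix and a converse for every algorithm. Impossibility of reliable detection below the transition is known for white noise [14, 16]. For general spectra, Dobriban [9] analyzed tests based on linear spectral statistics. To our knowledge, a converse covering all tests and all spectra is new, and it is the main technical part of this paper.

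Sec. 1.1 introduces the threshold and the estimator, and Sec. 1.2 states the main result. The upper bound is proved in Sec. 2 and the lower bound in Sec. 3. Sec. 4 contains consequences and examples.

### 1.1 Preliminaries

**Algorithms.** An *algorithm with $k$ evaluations* chooses $x_1,\dots,x_k$, receives the vectors $Ax_j$, and outputs $U\in[0,\infty]$. Each choice may depend measurably on a random seed and on the earlier responses. Storage and arithmetic are unrestricted. The algorithm is *$\gamma$-reliable* if $\mathbb P(U\ge\|A\|^2)\ge1-\gamma$ for every $A\in\mathbb R^{m\times d}$.

**Compressions.** Let $X$ be symmetric of order $d$, with eigenvalues $\lambda_1(X)\ge\dots\ge\lambda_d(X)$. We identify scalars with multiples of the identity. We write $X_{[n]}=Q^*XQ$, where $Q\in\mathbb R^{d\times n}$ is uniformly distributed among the matrices with orthonormal columns. With $V(X)=\|X-d^{-1}\operatorname{tr}X\|_F^2$, the fourth moments of the uniform distribution give
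$$\operatorname{Var}(X_{[1]})=\frac{2V(X)}{d(d+2)},\qquad \mathbb E\,V(X_{[n]})\le\frac{2n^2}{d^2}V(X).\tag{1}$$

**The Threshold.** For $t>\lambda_1=\lambda_1(X)$, let $\Phi_X(t)=\operatorname{tr}(t-X)^{-1}$ and
$$\kappa_X(t)=\min_{s}\sum_i\Big(\frac{\lambda_i(X)-s}{t-\lambda_i(X)}\Big)^2=d-\frac{\Phi_X(t)^2}{\operatorname{tr}(t-X)^{-2}}.$$
The minimizing $s$ lies in $[\lambda_d(X),\lambda_1]$. For $X\succeq0$ and $t'\ge t$, the two formulas show that
$$\kappa_X(t')\le\kappa_X(t)\le\Big(\frac{t'-\lambda_1}{t-\lambda_1}\Big)^2\kappa_X(t'),\qquad V(X)\le t^2\kappa_X(t),\qquad d-\kappa_X(t)\ge\frac{t-\lambda_1}{t}\,d.\tag{2}$$
We also use
$$z_n(t)=t-\frac{d-n}{\Phi_X(t)},\qquad z_n'(t)=\frac{n-\kappa_X(t)}{d-\kappa_X(t)}.\tag{3}$$
As we will see, an additional eigenvalue at $t$ produces a Ritz value near $z_n(t)$ when $n>\kappa_X(t)$.

**The Estimator.** Let $M=A^*A$. The matrix $M_{[k]}=(AQ)^*(AQ)$ costs $k$ evaluations. Denote its eigenvalues by $\beta_1\ge\dots\ge\beta_k$. For $\alpha\in(0,\frac12]$ and integers $1\le L<k<d$, set
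$$U=\beta_1+\frac{1+\alpha}{1-\alpha}\,(d-k+L)\Big(\sum_{j>L}\frac1{\beta_1-\beta_j}\Big)^{-1},\tag{4}$$
with $U=\beta_1$ if the sum is infinite.

**Gaussian Tools.** We use Bernstein's inequality for sums $\sum c_ig_i^2$, Gaussian concentration, and the usual bounds on extreme singular values of Gaussian matrices [19]. We need two further results.

*Gordon's inequality* [10]. Let $(X_{ij})$ and $(Y_{ij})$ be centered Gaussian families with $\mathbb EX_{ij}X_{i'j'}\ge\mathbb EY_{ij}Y_{i'j'}$, and with equality when $i=i'$. Then for all constants $c_{ij}$, the variable $\min_i\max_j(X_{ij}-c_{ij})$ stochastically dominates $\min_i\max_j(Y_{ij}-c_{ij})$.

Let $K\subset\mathbb R^d$ be closed, and let $G\in\mathbb R^{d\times n}$, $p\in\mathbb R^d$, $q\in\mathbb R^n$, $g_0\in\mathbb R$ be independent and standard Gaussian. Take $i=(x,y)\in\mathbb S^{n-1}\times K$, $j=w\in\mathbb S^{d-1}$ and $c_{ij}=\langle w,y\rangle$. Compare $\langle w,Gx\rangle+g_0$ with $\langle w,p\rangle+\langle x,q\rangle$. The covariances differ by $(1-\langle x,x'\rangle)(1-\langle w,w'\rangle)\ge0$. Since $g_0<0$ with probability $\frac12$, we obtain
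$$\mathbb P(Gx\in K\text{ for some unit }x)\le2\,\mathbb P\big(\operatorname{dist}(p,K)\le\|q\|\big).\tag{5}$$

*Borell's reverse hypercontractivity* [5]. Let $T$ be the Ornstein–Uhlenbeck operator with correlation $\frac12$. Then $\|Tf\|_{-1}\ge\|f\|_{1/2}$ for $f>0$. If $\mathbb Ef=1$, Hölder's inequality gives $\|f\|_{1/2}\ge\|f\|_2^{-2}$, and hence
$$\mathbb E(Tf)^{-1}\le\mathbb Ef^2.\tag{6}$$

### 1.2 Main Contributions

**Theorem 1.1 (Main Theorem).** *For every $\varepsilon\in(0,\frac12]$ there are $C_0,\kappa_0,\gamma_0>0$, depending only on $\varepsilon$, with the following property. Let $A\in\mathbb R^{m\times d}$, and let $M=A^*A$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. Let $\theta>\lambda_1$ satisfy $\theta-\lambda_1\ge\varepsilon(\theta-\lambda_d)$, and put $\kappa=\kappa_M(\theta)$.*

*(i) Let $\gamma\in(0,1)$, $\alpha=\varepsilon^2/100$ and $L=1+\lceil2\alpha^{-1}\log(2/\gamma)\rceil$. For $L<k<d$, the estimator (4) is $\gamma$-reliable. If moreover*
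$$k\ge\max\{(1+\varepsilon)\kappa,\ C_0\log(2/\gamma)\},$$
*then $\mathbb P(U<\theta)\ge1-\gamma$.*

*(ii) Let $m\ge d$, $\kappa\ge\kappa_0$ and $k\le(1-\varepsilon)\kappa$. For every $\gamma_0$-reliable algorithm with $k$ evaluations there is $\tilde A\in\mathbb R^{m\times d}$ on which $\mathbb P(U<\theta)\le\varepsilon$, and for which $\tilde M=\tilde A^*\tilde A$ satisfies*
$$\max_i|\lambda_i(\tilde M)-\lambda_i|\le\varepsilon^2(\theta-\lambda_d),\qquad|\kappa_{\tilde M}(\theta)-\kappa|\le\varepsilon\kappa.\tag{7}$$

The estimator uses no knowledge of $\theta$ or of the spectrum, whereas the algorithm in (ii) may be designed with both in mind. Thus (4) is asymptotically optimal near every spectrum at once. No relation between $\kappa$ and $d$ is required.

To prove (ii), we lower the top eigenvalue from $\theta$ to nearly $\lambda_1$ in small steps, and show that no step can be detected reliably. For each step we reveal a compression in which this eigenvalue is only just visible. Two facts then apply. First, an exact change of variables shows that the remaining Ritz values are contiguous to those of the matrix without the outlier. Second, a small Gaussian perturbation hides the position of an outlier that lies close to many other eigenvalues.

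## 2 The Upper Bound

### 2.1 Reliability

We start by describing the effect of one eigenvalue on a compression.

**Lemma 2.1.** *Let $X$ be symmetric of order $d$, let $n\le d$ and $t\ge\lambda_1(X)$. One can couple $B=X_{[n]}$ and $B'=(X\oplus t)_{[n]}$ so that, for all $z\in\mathbb R$,*
$$z-B'\quad\text{is congruent to}\quad z-B-(t-z)\xi\xi^*.$$
*Here $\xi=y/\sqrt\chi$, where $B$, $y\sim\mathcal N(0,I_n)$ and $\chi\sim\chi^2_{d-n+1}$ are independent. Moreover, $\lambda_j(B')\ge\lambda_j(B)\ge\lambda_{j+1}(B')$.*

*Proof.* Let $G\in\mathbb R^{d\times n}$ and $g\in\mathbb R^n$ be independent and standard Gaussian, and put $S=G^*G$. The matrix $Q=GS^{-1/2}$ is uniform and independent of $S$. Set $B=Q^*XQ$ and $\xi=S^{-1/2}g$. Define $B'$ in the same way from $G$ with the row $g^*$ appended. Then $z-B'$ is congruent to
$$G^*(z-X)G-(t-z)gg^*=S^{1/2}\big(z-B-(t-z)\xi\xi^*\big)S^{1/2}.$$
The vector $\xi$ is rotation invariant and independent of $Q$. Its squared length $g^*S^{-1}g$ has Hotelling's distribution $\chi^2_n/\chi^2_{d-n+1}$. Interlacing follows from Sylvester's law of inertia. ∎

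**Proposition 2.2.** *For every $A$, the estimator (4) satisfies $\mathbb P(U<\lambda_1)\le2e^{-\alpha(L-1)/2}$.*

*Proof.* Up to rotation, $M=X\oplus\lambda_1$. Apply Lem. 2.1 with $n=k$, so that $\chi\sim\chi^2_{d-k}$. Let $y_j$ be the coordinates of $y$ in an ordered eigenbasis of $B$. They are independent standard Gaussians.

We may assume $\beta_1<\lambda_1$. Then $\beta_1-B\succeq(\lambda_1-\beta_1)\xi\xi^*$. As no $y_j$ vanishes, $\beta_1-B\succ0$, and interlacing gives
$$\sum_{j=1}^{k-1}\frac{y_j^2}{\beta_1-\beta_{j+1}}\le y^*(\beta_1-B)^{-1}y\le\frac{\chi}{\lambda_1-\beta_1}.\tag{8}$$
We have $\mathbb Ee^{\alpha(1-\alpha-y_j^2)}\le1$. By the maximal inequality for nonnegative supermartingales,
$$\sum_{j\le r}y_j^2\ge(1-\alpha)(r-L+1)\quad\text{for all }r,$$
except with probability $e^{-\alpha(1-\alpha)(L-1)}$. The weights in (8) are nonincreasing. Summation by parts therefore bounds its left side from below by $(1-\alpha)\sum_{j>L}(\beta_1-\beta_j)^{-1}$.

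Chernoff's bound with parameter $\alpha/(2+2\alpha)$ gives $\chi\le(1+\alpha)(d-k+L)$, except with probability $e^{-\alpha L/2}$. Inserting both bounds into (8) yields $\lambda_1\le U$. ∎

### 2.2 Ritz Values above the Threshold

The next estimate is used in both parts of the main theorem. Its constants do not depend on $d$.

**Proposition 2.3.** *For $\varepsilon\in(0,\frac12]$ there are $c,C>0$ such that the following holds. Let $t>0$, let $X$ have order $d$ and spectrum in $[0,(1-\varepsilon)t]$, and let*
$$(1+\varepsilon)\kappa_X(t)\le n\le(1-\varepsilon)d.$$
*Let $z=z_n(t)$, and let $B,\xi$ be as in Lem. 2.1. With probability at least $1-Ce^{-cn}$,*
$$c\,tn/d\preceq z-B\preceq C\,tn/d,\tag{9}$$
$$\big|(t-z)\,\xi^*(z-B)^{-1}\xi-1\big|\le\varepsilon,\qquad\big|\Phi_B(z)/\Phi_X(t)-1\big|\le\varepsilon.\tag{10}$$

*Proof.* We may assume $t=1$ and $n\ge C$. In this proof, "typically" means outside an event of probability $Ce^{-cn}$. Put $\kappa=\kappa_X(1)$ and
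$$a_i=\frac{z-\lambda_i(X)}{1-z},\qquad b_i=\frac{a_i}{1+a_i},\qquad\psi(s)=\sum_i\frac{a_is}{1+a_is}.$$
Since $1-z\in[\varepsilon^2,1]$, we have $1+a_i\in[\varepsilon,\varepsilon^{-2}]$. From $1-b_i=(1-z)/(1-\lambda_i(X))$ and (3),
$$\psi(1)=\sum b_i=n,\qquad\psi'(1)=n-\sum b_i^2=\frac{(d-n)(n-\kappa)}{d-\kappa}\ge\frac{\varepsilon^2n}2.$$
Hence $\sum a_i^2\le Cn$ and $\psi'(0)=\sum a_i=n+\sum a_ib_i\le Cn$. On $[0,1+\varepsilon/2]$ we have $1+a_is\ge\varepsilon/2$ and $-Cn\le\psi''\le0$. So there is $\rho=\rho(\varepsilon)\in(0,\varepsilon/6]$ with
$$\psi'\ge cn\quad\text{on }[0,1+3\rho].\tag{11}$$
Let $D=\operatorname{diag}(a_i)$. With $G,g,S$ from Lem. 2.1, let $H=G^*DG=\sum a_ig_ig_i^*$, where $g_i^*$ are the rows of $G$. Then
$$z-B=(1-z)S^{-1/2}HS^{-1/2}.$$

*Step 1: positivity.* Put $a_0=-1/(1+2\rho)$, $D^+=D\oplus a_0$, $s=1+\rho$ and $K=\{w:w^*D^+w\le c_1n\}$. For $w\in K$, minimization in each coordinate gives
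$$\|w-p\|^2\ge\|w-p\|^2+s\,w^*D^+w-sc_1n\ge\sum_{i=0}^d\frac{a_is}{1+a_is}\,p_i^2-sc_1n.$$
For Gaussian $p$, the last sum has mean at least $n+c\rho n-C$ by (11). Its coefficients are bounded, and their squares sum to at most $Cn$. If $c_1$ is small, Bernstein's inequality shows that typically $\operatorname{dist}(p,K)>\|q\|$. By (5), typically $H+a_0gg^*\succeq c_1n$. In particular,
$$H\succeq c_1n,\qquad g^*H^{-1}g\le1+2\rho.\tag{12}$$

*Step 2: upper bounds.* Bernstein's inequality and a net of $9^n$ unit vectors show that typically $\|H\|\le Cn$ and $\|DG\|^2\le Cn$. Since $n\le(1-\varepsilon)d$, typically $cd\preceq S\preceq Cd$. This proves (9).

*Step 3: the trace.* Let $\Omega$ be the set of $G$ with $c_1n\preceq H\preceq Cn$ and $\|DG\|^2\le Cn$. For $G,\tilde G\in\Omega$,
$$|\operatorname{tr}H^{-1}-\operatorname{tr}\tilde H^{-1}|\le Cn^{-3/2}\|H-\tilde H\|_F\le Cn^{-1}\|G-\tilde G\|_F.$$
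Extend $\operatorname{tr}H^{-1}$ from $\Omega$ with the same Lipschitz constant, and let $\tau$ be the mean of the extension. By Gaussian concentration and Bernstein's inequality, $\operatorname{tr}H^{-1}$ and $g^*H^{-1}g$ are typically within any fixed distance of $\tau$. Thus $c\le\tau\le1+3\rho$ by (12).

We identify $\tau$ by the usual resolvent method [15]. Let $R=(H+\mathrm i)^{-1}$ and $\mu=\operatorname{tr}R$. Always $\|R\|\le1$. On $\Omega$ we have $\|R\|\le C/n$ and $|\mu-\operatorname{tr}H^{-1}|\le C/n$. Hence $\mathbb E|\mu-\tau|^2\le C/n^2$. Gaussian integration by parts in $g_i$ gives
$$(1+a_i\tau)\,\mathbb E\,g_i^*Rg_i=\mathbb E\mu-a_i\,\mathbb E\,g_i^*\big((\mu-\tau)R+R^2\big)g_i.$$
Multiply by $a_i/(1+a_i\tau)$ and sum over $i$. With $W=\sum\frac{a_i^2}{1+a_i\tau}g_ig_i^*\succeq0$, we get
$$n-\mathrm i\,\mathbb E\mu=\frac{\psi(\tau)}\tau\,\mathbb E\mu-\mathbb E\operatorname{tr}\big[W\big((\mu-\tau)R+R^2\big)\big].$$
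On $\Omega$ we have $\operatorname{tr}W\le Cn^2$, so the last trace is at most $Cn|\mu-\tau|+C$ in modulus. The complement of $\Omega$ contributes $O(1)$ by Cauchy–Schwarz, since $\mathbb E(\operatorname{tr}W)^2\le Cn^4$. Also $0\le\psi(\tau)/\tau\le\psi'(0)\le Cn$. Therefore $|\psi(\tau)-n|\le C$, and (11) gives $|\tau-1|\le C/n$.

Consequently, $(1-z)\xi^*(z-B)^{-1}\xi=g^*H^{-1}g$ is typically within $\varepsilon/4$ of $1$. By (9) and Bernstein's inequality, $y^*(z-B)^{-1}y/\chi$ typically equals $\Phi_B(z)/(d-n)$ up to a relative error $\varepsilon/4$. Since $(d-n)/(1-z)=\Phi_X(1)$, we obtain (10). ∎

### 2.3 Proof of Theorem 1.1 (i)

Reliability is Prop. 2.2. The estimator commutes with increasing affine maps of $M$, so we assume $\lambda_d=0$ and $\theta=1$. Then $\lambda_1\le1-\varepsilon$. By enlarging $C_0$, we can make $L/k$ as small as we wish in terms of $\varepsilon$.

If $k>(1-\alpha)d$, we use $\beta_1-\beta_j\le1$ and get
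$$U\le\lambda_1+\frac{1+\alpha}{1-\alpha}\cdot\frac{d-k+L}{k-L}\le1-\varepsilon+3\alpha<1.$$

Otherwise, let $t=1-\varepsilon^2/8$. By (2), $\kappa_M(t)\le(1+\varepsilon/3)\kappa$, so $k\ge(1+\alpha)\kappa_M(t)$. Apply Prop. 2.3 with parameter $\alpha$ and $z=z_k(t)$. With probability at least $1-\gamma$, we have $z>\beta_1$ and
$$\sum_{j>L}\frac1{\beta_1-\beta_j}\ge\sum_{j>L}\frac1{z-\beta_j}\ge\Big(1-\frac{CL}k\Big)\Phi_B(z)\ge(1-\alpha)^2\,\frac{d-k}{t-z}.$$
Since $L\le\alpha(d-k)$ and $0\le t-z\le1$, it follows that $U\le z+(1+6\alpha)(t-z)\le t+6\alpha<1$. ∎

## 3 The Lower Bound

Two sequences of probability laws are *mutually contiguous* if the same sequences of events have vanishing probability under both. A *GOE matrix with variance $v$* is a symmetric random matrix with density proportional to $\exp(-\operatorname{tr}Z^2/4v)$.

### 3.1 Reduction to Ritz Values

The following invariance argument is standard, cf. [17, 18, 8].

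**Lemma 3.1.** *Let $k\le d\le m$, and fix $\theta$ and an algorithm with $k$ evaluations. There is a function $f$ on symmetric $k\times k$ matrices, with values in $[0,1]$, with the following property. For every $M\succeq0$ and $A=O_1M^{1/2}O_2$, where $O_1\in\mathbb R^{m\times d}$ and $O_2\in\mathbb R^{d\times d}$ are independent and uniform with orthonormal columns,*
$$\mathbb P(U<\theta)=\mathbb Ef(M_{[k]}).$$

*Proof.* We may assume that the queries are orthonormal. Fix the seed. Choose orthogonal matrices $W_j$ whose first $j$ columns are $x_1,\dots,x_j$, with $W_1$ deterministic and $W_{j+1}=W_jT_j$. Here $T_j$ fixes $e_1,\dots,e_j$ and depends only on the first $j$ responses, which are the first $j$ columns of $AW_j$.

The law of $A$, given its first $j$ columns, is invariant under right multiplication by any such $T_j$. By induction, $AW_j$ has the law of $A$. So the responses are distributed as the matrix $Y$ of the first $k$ columns of $A$. By left invariance, $Y$ is distributed as $O(Y^*Y)^{1/2}$ with $O$ uniform and independent of $Y^*Y$, and $Y^*Y$ is distributed as $M_{[k]}$. Average over $O$ and the seed. ∎

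### 3.2 Moving an Eigenvalue near a Cluster

The next lemma uses the second moment of a likelihood ratio, as in [16]. It needs no information on the spacing of eigenvalues.

**Lemma 3.2.** *Let $f$ be a function on symmetric matrices, with values in $[0,1]$, that depends only on the spectrum. Put $F(W)=\mathbb Ef(W+Z)$, where $Z$ is a GOE matrix with variance $v$. Suppose that $Y$ has $r\ge1$ eigenvalues in an interval $I$ with $32|I|^2\le vr$. Then*
$$F(Y\oplus a)\le2F(Y\oplus a')^{1/4}\qquad\text{for all }a,a'\in I.$$

*Proof.* Take $Y$ diagonal, and let $D$ be the block of these $r$ eigenvalues. Let $y\in\mathbb R^r$ have independent uniform entries $\pm r^{-1/2}$, and let $P=1-yy^*$. Define
$$E_a=PDP+a\,yy^*-D=-(yw^*+wy^*),\qquad w=(D-s)y,\quad s=\tfrac12\big(a+r^{-1}\operatorname{tr}D\big)\in I,$$
and extend $E_a$ by zeros. Adding $E_a$ replaces $D$ by its compression to $y^\perp$ together with the eigenvalue $a$. Hence
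$$(Y+E_{a'})\oplus a\quad\text{and}\quad(Y+E_a)\oplus a'\quad\text{have the same spectrum.}\tag{13}$$

Let $\Lambda_j$ be the density of $Z+jE_a$ with respect to $Z$, averaged over $y$. For an independent copy $E_a'$ built from $y'$, we have $\mathbb E\Lambda_2^2=\mathbb E\exp(2\operatorname{tr}(E_aE_a')/v)$. Write $y^*(D-s)^ly'=|I|^lr^{-1/2}\omega_l$ for $l=0,1,2$. Each $\omega_l$ is a Rademacher sum of variance at most one, so $\mathbb Ee^{\omega_l^2/4}\le\sqrt2$. Moreover,
$$\frac{2\operatorname{tr}(E_aE_a')}v=\frac{4|I|^2}{vr}(\omega_0\omega_2+\omega_1^2)\le\frac{\omega_0^2+\omega_2^2+2\omega_1^2}{16}.$$
By convexity, $\mathbb E\Lambda_2^2\le\sqrt2$. Now $\Lambda_1=T\Lambda_2$. Thus $\mathbb E\Lambda_1^2\le\sqrt2$, and $\mathbb E\Lambda_1^{-1}\le\sqrt2$ by (6). The same bounds hold for $a'$. Cauchy–Schwarz and (13) give
$$F(Y\oplus a)^2\le\sqrt2\;\mathbb EF\big((Y+E_{a'})\oplus a\big)=\sqrt2\;\mathbb EF\big((Y+E_a)\oplus a'\big)\le\sqrt2\,\big(\sqrt2\,F(Y\oplus a')\big)^{1/2}.\qquad∎$$

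### 3.3 Deflating an Outlier

We now compress by one dimension at a time and separate the top eigenvalue from the others exactly.

**Lemma 3.3.** *Let $Y$ be diagonal of order $n\ge2$, and let $N=\tau-Y\succ0$ have entries $\nu_i$. Compress $Y\oplus\tau$ to a uniformly random hyperplane. The resulting eigenvalues are $\tau-\eta$ and those of the compression of $Y$ to $x^\perp$, where $0<\eta<\nu_{\min}$. Given $\eta$, the vector $x\in\mathbb S^{n-1}$ has density*
$$\varphi(x)\ \propto\ \frac{x^*(N-\eta)^{-1}x}{(x^*N^{-1}x)^{1/2}}\tag{14}$$
*with respect to the uniform distribution. If $\nu_{\max}\le C\nu_{\min}$, then $\mathbb P(\eta>\nu_{\min}/2)\le C'e^{-cn}$, with constants depending only on $C$.*

*Proof.* Let the hyperplane have the standard Gaussian normal $(g,g_0)$. The compression of $N\oplus0$ has characteristic polynomial proportional to
$$\det(s-N)\Big(g_0^2+\sum_i\frac{s\,g_i^2}{s-\nu_i}\Big).$$
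Let $\eta$ be the unique solution in $(0,\nu_{\min})$ of $g_0^2=\eta\sum g_i^2/(\nu_i-\eta)$, and put $y_i=g_i(1-\eta/\nu_i)^{-1/2}$. Direct computation gives
$$g_0^2+\sum_i\frac{s\,g_i^2}{s-\nu_i}=(s-\eta)\sum_i\frac{y_i^2}{s-\nu_i},\qquad g_0^2=\eta\,y^*N^{-1}y,\qquad\|y\|^2=\|g\|^2+g_0^2.$$
The first identity proves the claim on eigenvalues, with $x=y/\|y\|$.

Up to null sets, $(y,\eta)\mapsto(g,|g_0|)$ is a bijection. Passing through the variables $(g,\eta)$, we find that its Jacobian is
$$\prod_i(1-\eta/\nu_i)^{1/2}\cdot\frac{y^*(N-\eta)^{-1}y}{2(\eta\,y^*N^{-1}y)^{1/2}}.$$
By the third identity, the Gaussian weight is $e^{-\|y\|^2/2}$. Integrating over $\|y\|$ gives (14). Finally, $\eta>\nu_{\min}/2$ forces $g_0^2\ge\|g\|^2/(2C)$, which is exponentially unlikely. ∎

**Proposition 3.4.** *Fix $\sigma\in(0,1)$ and $0<h\le\sigma/10$. Consider a sequence of triples $(X,u,n_0)$ in which $u\le\frac32$, the matrix $X$ has order $d$ and spectrum in $[0,u-\sigma]$, and*
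$$n_0\to\infty,\qquad(1+h)\kappa_X(u-h)\le n_0\le(1-h)d-1.$$
*Let $\tau$ be the largest eigenvalue of $(X\oplus u)_{[n_0+1]}$, and let $Y$ be the diagonal matrix of the others. Then:*

*(a) With probability tending to one, $z_{n_0+1}(u-h)\le\tau\le z_{n_0+1}(u+h)$.*

*(b) The laws of the spectra of $Y$ and of $X_{[n_0]}$ are mutually contiguous.*

*Proof.* Constants may depend on $\sigma$ and $h$.

*Step 1: location of the outlier.* Let $n_0<n\le(1-h)d$, and let $B'=(X\oplus u)_{[n]}$ be as in Lem. 2.1. Apply Prop. 2.3 at $u\pm h$ with parameter $h/4$. By (10), the quantity $(u-z)\xi^*(z-B)^{-1}\xi$ exceeds $1$ at $z=z_n(u-h)$ and is less than $1$ at $z=z_n(u+h)$. So $\lambda_1(B')$ lies between these two points, which proves (a).

By (9) and interlacing, with probability at least $1-Ce^{-cn}$,
$$cn/d\le\lambda_1(B')-\lambda_j(B')\le Cn/d\qquad\text{for all }j\ge2.\tag{15}$$
This also holds for $(1-h)d<n\le d+1$. Indeed, a further compression to order $\lfloor(1-h)d\rfloor$ shows that $\lambda_1(B')\ge u-4h$, while $0\le\lambda_j(B')\le u-\sigma$ for $j\ge2$.

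*Step 2: two Markov chains.* Start from $Y_d=X$ and $\tau_d=u$, and apply Lem. 3.3 for $n=d,\dots,n_0+1$. At step $n$ we draw $\eta_n$, then draw $x_n$ with density $\varphi_n$, and obtain $(Y_{n-1},\tau_{n-1})$. Call this law $P$. Under $P$, the matrix $Y_n\oplus\tau_n$ has the spectrum of $(X\oplus u)_{[n+1]}$.

Define $P_0$ by the same rule for $\eta_n$, but with $x_n$ uniform. Under $P_0$, the matrix $Y_n$ has the spectrum of $X_{[n]}$.

Call step $n$ *good* if $N=\tau_n-Y_n$ has spectrum in $[cn/d,Cn/d]$ and $\eta_n\le\nu_{\min}/2$. By (15) and Lem. 3.3, all steps are good with $P$-probability tending to one.

Put $s_n=d^2V(Y_n)/n^4$. At a good step, the two quadratic forms in (14), multiplied by $n/d$, take values in $[c,C]$. By (1), their variances for uniform $x$ are at most $Cs_n$. Hence $c\le\varphi_n\le C$ and $\operatorname{Var}\varphi_n\le Cs_n$. Since $\varphi_n$ has mean one,
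$$\int\varphi_n^2\le1+Cs_n,\qquad\int\varphi_n^{-1}=1+\int\frac{(\varphi_n-1)^2}{\varphi_n}\le1+Cs_n.\tag{16}$$
By (2), $V(X)\le V(X\oplus u)\le Cn_0$. Under both laws, (1) therefore gives
$$\mathbb E\sum_{n>n_0}s_n\le Cn_0\sum_{n>n_0}n^{-2}\le C.\tag{17}$$

*Step 3: stopping.* Fix $K$. Stop just before drawing $x_n$ if step $n$ is not good or if $s_d+\dots+s_n>K$. On the stopped process, the density $\Lambda=dP/dP_0$ is the product of the $\varphi_n(x_n)$ over the completed steps. By (16), both $\mathbb E_0\Lambda^2$ and $\mathbb E_0\Lambda^{-1}$ are at most $e^{CK}$. So for every event $E$ of the stopped process,
$$P(E)^2\le e^{CK}P_0(E),\qquad P_0(E)^2\le e^{CK}P(E).$$
Stopping at a step that is not good thus has vanishing probability under both laws. By (17), stopping for the other reason has probability at most $C/K$ under both.

If an event concerning $Y_{n_0}$ has vanishing probability under one law, its probability under the other therefore has limit superior at most $C/K$. Letting $K\to\infty$ proves (b). ∎

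### 3.4 Proof of Theorem 1.1 (ii)

Suppose that the claim fails for some $\varepsilon$. Then there is a sequence of counterexamples with $\kappa\to\infty$. Their algorithms are $o(1)$-reliable and have $\mathbb P(U<\theta)>\varepsilon$ on every $\tilde A$ satisfying (7). All limits refer to this sequence.

In this proof the number of columns is called $d+1$. We rescale all Gram matrices affinely so that $\lambda_{\min}(M)=0$ and $\theta=1$. A matrix that is positive semidefinite in these units is also positive semidefinite in the original ones. Up to rotation, $M=X\oplus\lambda_1$, with $\lambda_1\le1-\varepsilon$. The definition of the threshold gives
$$\kappa-\varepsilon^{-2}\le\kappa_X(1)\le\kappa\le d.$$

*Step 1: the hard inputs.* Let $\sigma>0$ be small, and let $Z$ be a GOE matrix with variance $v=\sigma^2\kappa/d^2$. Define
$$M_t=(X\oplus t)+Z+3\sqrt{dv},\qquad t\ge t_0:=\lambda_1+\sigma.$$
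With probability tending to one, $\|Z\|\le3\sqrt{dv}\le3\sigma$ and $\|Z\|_F^2\le2\sigma^2\kappa$. On this event,
$$M_t\succeq X\oplus t,\qquad\|M_{t_0}-M\|\le7\sigma,\qquad\|M_{t_0}-M\|_F\le6\sigma\sqrt\kappa.$$
On spectra in $[0,1-\varepsilon/2]$, the square root of the threshold at $1$ is $4\varepsilon^{-2}$-Lipschitz in the Euclidean norm of the eigenvalues. By the inequalities of Weyl and Hoffman–Wielandt, we can fix $\sigma=\sigma(\varepsilon)<\varepsilon$ so that $M_{t_0}$ satisfies (7) on this event.

Let $\pi(t)=\mathbb Ef((M_t)_{[k]})$, with $f$ from Lem. 3.1. Our assumptions on the algorithms give
$$\liminf\pi(t_0)\ge\varepsilon,\qquad\pi(t)\to0\quad\text{if }t\ge1.\tag{18}$$
We will find $h=h(\sigma)>0$ such that, for every sequence $t\in[t_0,1)$,
$$\pi(t+h)\to0\quad\Longrightarrow\quad\pi(t)\to0.\tag{19}$$
At most $1/h+1$ applications of (19) along the grid $t_0+jh$ then contradict (18).

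*Step 2: a nearly critical compression.* Let $h\le\sigma/10$. From now on, $c$ and $C$ depend on $\sigma$ but not on $h$. Put
$$n=\lceil(1+h)\kappa_X(t-2h)\rceil,\qquad\zeta_j=z_n(t+jh),\quad j=-2,\dots,3.$$
By (2), eventually $k\le n\le C\kappa$, $n\le(1-h)d-1$ and $n\to\infty$. For $\omega\in[t-2h,t+3h]$, (2) also gives $chn\le n-\kappa_X(\omega)\le Chn$ and $cd\le d-\kappa_X(\omega)\le d$. Hence, by (3),
$$ch^2n/d\le\zeta_{j+1}-\zeta_j\le Ch^2n/d.\tag{20}$$

For $u\in\{t,t+h\}$, let $Y_u$ and $\tau_u$ be as in Prop. 3.4 with $n_0=n$. Since $0<z_{n+1}-z_n\le2/d$, part (a) shows that $\tau_u\in J:=[\zeta_{-1},\zeta_3]$ with probability tending to one.

A compression of a GOE matrix is a GOE matrix with the same variance, and compressions can be taken in stages. Therefore
$$\pi(u)=\mathbb EF(Y_u\oplus\tau_u),\qquad F(W)=\mathbb Ef\big((W+Z'+3\sqrt{dv})_{[k]}\big),\tag{21}$$
where $Z'$ is a GOE matrix of order $n+1$ with variance $v$. This function $F$ has the form required in Lem. 3.2.

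*Step 3: a cluster near the outlier.* Let $b_i$ be the eigenvalues of $B=X_{[n]}$. Apply Prop. 2.3 at $t-2h$, $t-h$ and $t$, with parameter $h\sigma/8$. Note that $\Phi_X(t-h)-\Phi_X(t)\ge hd$, and that both terms are at most $2d/\sigma$. With probability tending to one, we get $b_i<\zeta_{-2}$ for all $i$, and $\Phi_B(\zeta_{-1})-\Phi_B(\zeta_0)\ge hd/2$. By (20),
$$\sum_i\frac1{(\zeta_{-1}-b_i)^2}\ge\frac{\Phi_B(\zeta_{-1})-\Phi_B(\zeta_0)}{\zeta_0-\zeta_{-1}}\ge\frac{c\,d^2}{hn}.$$
The terms with $\zeta_{-1}-b_i\ge n/d$ contribute at most $d^2/n$, which is less than half of the right side if $h$ is small. The remaining distances lie between $ch^2n/d$ and $n/d$, and so fall into at most $C\log(1/h)$ dyadic ranges. Hence there are $\ell\ge ch^2n/d$ and $r$ eigenvalues in $[\zeta_{-1}-\ell,\zeta_{-1}]$ with
$$\frac r{\ell^2}\ge\frac{c\,d^2}{n\,h\log(1/h)}.$$
The interval $I=[\zeta_{-1}-\ell,\zeta_3]$ contains $J$ and has length at most $C\ell$. Since $n\le C\kappa$,
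$$\frac{|I|^2}{vr}\le Ch\log(1/h).$$
Fix $h$ so that this is at most $1/32$. Then, with probability tending to one, $X_{[n]}$ satisfies the hypothesis of Lem. 3.2 for some interval $I\supset J$. By Prop. 3.4 (b), so do $Y_t$ and $Y_{t+h}$.

*Step 4: proof of (19).* Suppose that $\pi(t+h)\to0$. By (21), $F(Y_{t+h}\oplus\tau_{t+h})\to0$ in probability. By Lem. 3.2, $F(Y_{t+h}\oplus\zeta_0)\to0$ in probability.

The point $\zeta_0$ is deterministic, and both $Y_{t+h}$ and $Y_t$ are mutually contiguous with $X_{[n]}$. Hence $F(Y_t\oplus\zeta_0)\to0$ in probability. A second use of Lem. 3.2 gives $F(Y_t\oplus\tau_t)\to0$ in probability. As $F$ is bounded, $\pi(t)\to0$. ∎

## 4 Consequences and Examples

Maximizing the threshold over all spectra gives the worst-case cost.

**Corollary 4.1.** *Fix $R>1$ and $\varepsilon\in(0,1)$, and consider the task of finding $U$ with $\|A\|^2\le U\le R\|A\|^2$ for every $A\in\mathbb R^{m\times d}$. As $d\to\infty$, it can be solved with error probability tending to zero using $(1+\varepsilon)d/(2R-1)^2$ evaluations. If $m\ge d$ and $d$ is large, every algorithm with at most $(1-\varepsilon)d/(2R-1)^2$ evaluations fails on some input with probability at least $\gamma(R,\varepsilon)>0$.*

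*Proof.* Let $\lambda_1=1$, $\theta=R$ and $s=R/(2R-1)$. Then $|\lambda-s|/(R-\lambda)\le1/(2R-1)$ on $[0,1]$, so $\kappa\le d/(2R-1)^2$. Apply Thm. 1.1 (i) with a sufficiently small tolerance. If $k\ge d$, the norm can be computed exactly.

For the converse, take $\theta$ slightly larger than $R$, and let $M$ be an orthogonal projector of rank $r=\lfloor\frac{\theta-1}{2\theta-1}d\rfloor$. Then
$$\kappa=\Big(\frac{(\theta-1)^2}r+\frac{\theta^2}{d-r}\Big)^{-1}=\frac{(1+o(1))\,d}{(2\theta-1)^2}.$$
For a small enough tolerance, every matrix in (7) has $R\|\tilde A\|^2<\theta$. A successful algorithm outputs $U<\theta$ on these matrices, contradicting Thm. 1.1 (ii). ∎

**Example 4.2.** Let $M=(\lambda_1-\delta)I+\delta uu^*$ with a unit vector $u$. This is the example used in [7] to exhibit the dependence on the dimension. Suppose that an algorithm with $k<d$ evaluations outputs a unit vector $x$. Treating $x$ as one more query, the proof of Lem. 3.1 shows that on randomly rotated inputs
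$$\mathbb E\big[\lambda_1-\|Ax\|^2\big]\ge\lambda_1-\mathbb E\lambda_1(M_{[k+1]})=\delta\Big(1-\frac{k+1}d\Big).$$
So a good vector costs order $d$ evaluations for every adjoint-free method. In contrast, $\kappa_M(\theta)\le\delta^2/(\theta-\lambda_1)^2$, and (4) bounds the norm at a cost independent of $d$.

**Example 4.3.** If $\delta=\lambda_1-\lambda_2>0$, the choice $s=0$ gives
$$\kappa_M(\theta)\le\frac{\lambda_1^2}{(\theta-\lambda_1)^2}+\frac1{\delta^2}\sum_{i\ge2}\lambda_i^2.$$
The lower spectrum is weighted by $\delta^{-2}$ however close $\theta$ is to $\lambda_1$. In the bound obtained from [18], it is weighted by $(\theta-\lambda_1)^{-2}$.

**Remark 4.4.** The number of evaluations need not be fixed in advance. Add one random direction at a time, evaluate (4) with error probability $\gamma/(2k^2)$ whenever $L<k$, and stop when $U<\theta$ or $k=d$. By a union bound, all computed bounds are valid with probability at least $1-\gamma$. For $\theta$ as in Thm. 1.1, the procedure stops within $\lceil\max\{(1+\varepsilon)\kappa,\,C(\varepsilon)\log(2/\gamma)\}\rceil$ evaluations with probability at least $1-\gamma$.

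**Remark 4.5.** Sec. 2 uses only a random compression of a symmetric matrix. For square $A$, the product $AQ$ also determines the compression of $\frac12(A+A^*)$. Hence Thm. 1.1 (i) holds for the numerical abscissa $\max_{\|x\|=1}\langle x,Ax\rangle$ as well.

## 5 Conclusions

For a level $\theta$ separated from the spectrum, certifying $\|A\|^2<\theta$ without the adjoint costs asymptotically $\kappa_{A^*A}(\theta)$ evaluations. A single non-adaptive estimator attains this number. For $m\ge d$ and small error probability, adaptivity cannot improve on it near any spectrum.

Three questions remain. Our lower bound requires the error probability to be at most $\gamma_0(\varepsilon)$, and we have not shown that the same threshold holds for error probability $1/3$. Our constants are not uniform as $\theta$ approaches $\lambda_1$. Finally, the estimator stores $k$ vectors, and we do not know the optimal cost under the $O(m+d)$ storage of the random-plane iteration.
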